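\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]

\title{When repetition restores equilibria: a utility-based characterisation\\ for recurrent multi-objective stochastic games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the scalarised expected returns (SER) criterion, a multi-objective normal form game need not have a Nash equilibrium. However, SER is meant for games that are played many times, and agents who play many times can react to one another. We determine when this restores equilibria. We consider finite multi-objective stochastic games with observable actions in which some state recurs whatever the agents do, and we look for a strategy profile whose incentives to deviate vanish as the horizon grows. For monotone, twice continuously differentiable utility functions with non-vanishing gradients, we prove that every such game has such a profile if and only if one of two conditions holds: every indifference surface of every agent has a convex set on one of its two sides, or at most one agent's utility function is not quasiconvex. Sufficiency needs only continuity, and covers every mixture of quasiconvex and quasiconcave agents. When both conditions fail, there is a $3\times2$ game with agent-specific payoffs and an $\eps>0$ for which no horizon, discount factor or correlation device yields an $\eps$-equilibrium against randomised deviations.
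\end{abstract}

\section{Introduction}
\label{sec:introduction}

Agents in a multi-objective multi-agent system receive vector-valued payoffs. In the utility-based approach \citep{roijers2013}, each agent ranks these vectors with a utility function. She may apply this function before taking the expectation, which gives the expected scalarised returns (ESR) criterion, or afterwards, which gives the scalarised expected returns (SER) criterion. \citet{radulescu2020} discovered that the choice decides whether equilibria exist. A multi-objective normal form game (MONFG) always has a Nash equilibrium under ESR, but their (Im)balancing act game has none under SER. They asked when equilibria can be expected under SER, what happens in multi-objective stochastic games (MOSGs), and whether cyclic equilibria could serve where Nash equilibria are missing.

The general existence results found since then assume concave or quasiconcave utility functions \citep{ropke2022nash,gemp2025}, and strict convexity is known not to suffice in MONFGs \citep{ropke2022nash}. These results concern one-shot or stationary strategies. Yet the reason for using SER is that a user cares about her average payoff over many plays, and over many plays an agent can respond to what the others have done. Is non-existence under SER a real feature of long interactions, or does it come from excluding such responses?

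We show that both cases occur, and for smooth monotone utility functions we find the exact boundary between them. We work with \emph{recurrent} MOSGs, a class that contains repeated MONFGs and episodic tasks of bounded length that are restarted on termination. We call a strategy profile a \emph{uniform equilibrium} if the gain from any deviation tends to zero as the horizon grows or the discount factor tends to one. The boundary involves a condition that we call \emph{one-sidedness}: for every utility level, either the set of better vectors or its complement is convex.

This article makes the following contributions, all for finite games with observable actions:
\begin{enumerate}
\item For continuous utility functions, we prove that a recurrent MOSG has a uniform equilibrium under SER if all utility functions are one-sided. In particular, quasiconvex and quasiconcave agents may be mixed freely, so the known convex and concave counterexamples all regain approximate equilibria when repeated.
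\item We prove that a uniform equilibrium also exists if one agent has an arbitrary continuous utility function and all the others have continuous quasiconvex (e.g., linear) ones.
\item For monotone $C^2$ utility functions with non-vanishing gradients, we prove that there are no other cases. For every other profile of utility functions, with any number of agents and objectives, we construct a game with agent-specific payoffs in which approximate equilibria fail to exist. Neither repetition, nor cyclic policies, nor correlation restores them, provided that deviations may randomise.
\item For all continuous utility functions, we identify the long-run equilibrium outcomes of a recurrent MOSG (a folk theorem for SER). For Lipschitz utility functions, these outcomes are sustained with deviation gains of $O(T^{-1/2})$ over $T$ stages, and this rate cannot be improved in general.
\end{enumerate}
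Section~\ref{sec:background} presents the model and the classes of utility functions. Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:equilibria} states and proves the characterisation, and Section~\ref{sec:examples} illustrates its scope and its limits. Section~\ref{sec:conclusion} closes with open questions.

\section{Background}
\label{sec:background}

\subsection{Multi-Objective Stochastic Games}

\begin{definition}[Multi-objective stochastic game]
A finite MOSG $G$ consists of:
\begin{itemize}
\item a set of agents $N=\{1,\dots,n\}$, with $n\ge2$, and a finite set of states $S$ with an initial state $s_0$;
\item finite action sets $A_i$, with $\mathcal A=A_1\times\dots\times A_n$, and transition probabilities $P(s'\mid s,a)$;
\item a payoff function $\p_i\colon S\times\mathcal A\to\R^{d_i}$ for each agent $i$.
\end{itemize}
\end{definition}

States and joint actions are publicly observed. A strategy $\pi_i$ assigns a mixed action to every history, and the agents randomise independently. A repeated MONFG is a MOSG with one state. We write $X_i$ for the convex hull of agent $i$'s payoff vectors, and $M$ for a bound on the Euclidean norms of all payoff vectors.

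\begin{definition}[Recurrent MOSG]
$G$ is recurrent if there are a state $s^\circ$ and a constant $\kappa$ such that, from every state and under every strategy profile, the expected number of transitions until the next arrival in $s^\circ$ is at most $\kappa$.
\end{definition}

By Markov's inequality, these arrival times have uniformly geometric tails, and hence bounded second moments. The letter $C$ denotes constants that may change from line to line.

\subsection{Optimisation Criterion and Equilibria}

The expected returns of agent $i$ with horizon $T$, and with discount factor $\gamma$, are
\begin{equation}
R_i^T(\pi)=\frac1T\sum_{t=0}^{T-1}\E_\pi\p_i(s_t,a_t),\qquad
R_i^\gamma(\pi)=(1-\gamma)\sum_{t\ge0}\gamma^t\E_\pi\p_i(s_t,a_t)=\sum_{T\ge1}(1-\gamma)^2\gamma^{T-1}T\,R_i^T(\pi).
\label{eq:returns}
\end{equation}
The weights in the last sum add up to one. Each agent has a continuous utility function $u_i$, defined at least on $X_i$, and under SER she maximises $u_i(R_i^T)$ or $u_i(R_i^\gamma)$.

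\begin{definition}[Uniform equilibrium under SER]
A profile $\pi$ is an $\eps$-Nash equilibrium with horizon $T$ if, for all $i$ and all strategies $\pi_i'$,
\[
u_i\big(R_i^T(\pi_i',\pi_{-i})\big)\le u_i\big(R_i^T(\pi)\big)+\eps,
\]
and similarly with discount factor $\gamma$. It is a uniform equilibrium if, for every $\eps>0$, it is an $\eps$-Nash equilibrium for all sufficiently large $T$ and for all $\gamma$ sufficiently close to $1$.
\end{definition}

An agent can toss a private coin to choose between two strategies, and by Kuhn's theorem the result is equivalent to a strategy \citep{kuhn1953}. The set of returns that she can obtain against a given $\pi_{-i}$ is therefore convex.

\subsection{Occupancy Measures and Minmax Values}

Let $\Sigma$ be the polytope of distributions $\sigma$ on $S\times\mathcal A$ with $\sum_a\sigma(s',a)=\sum_{s,a}\sigma(s,a)P(s'\mid s,a)$ for all $s'$. For a function $f$ on $S\times\mathcal A$, we write $f(\sigma)=\sum_{s,a}\sigma(s,a)f(s,a)$ and, for a function $g$ on $S$, we write $Pg(s,a)=\sum_{s'}P(s'\mid s,a)g(s')$.

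In a recurrent game, every stationary rule $\sigma(a\mid s)$ for choosing joint actions induces a Markov chain with a single recurrent class. It thus has a unique occupancy measure $\sigma\in\Sigma$. Moreover, for every $f$, the Poisson equation
\begin{equation}
f(\sigma)+g(s)=\sum_a\sigma(a\mid s)\big[f(s,a)+Pg(s,a)\big]\qquad(s\in S)
\label{eq:poisson}
\end{equation}
has a unique solution with $g(s^\circ)=0$. Both $\sigma$ and $g$ depend continuously on the rule and on $f$. For a stationary profile $x$ with occupancy measure $\sigma$, we put $\p_i(x)=\p_i(\sigma)$. The minmax value of agent $i$ for a weight vector $\lambda\in\R^{d_i}$ is
\[
v_i(\lambda)=\min_{x_{-i}}\max_{x_i}\ \lambda\cdot\p_i(x_i,x_{-i}),
\]
where both optimisations are over stationary strategies. The following lemma is standard.

\begin{lemma}
\label{lem:minmax}
In a recurrent MOSG, for every $i$ and $\lambda$ there is a function $h\colon S\to\R$ with $|h|\le 2\kappa M|\lambda|$ such that
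\begin{equation}
v_i(\lambda)+h(s)=\min_{y}\max_{a_i}\ \E_{a_{-i}\sim y}\big[\lambda\cdot\p_i(s,a)+Ph(s,a)\big]\qquad(s\in S),
\label{eq:bellman}
\end{equation}
where $y$ ranges over products of mixed actions of the other agents. Against any $\pi_{-i}$, agent $i$ has a strategy with $\lambda\cdot R_i^T\ge v_i(\lambda)-C|\lambda|/T$ and $\lambda\cdot R_i^\gamma\ge v_i(\lambda)-C|\lambda|(1-\gamma)$ for all $T$ and $\gamma$.
\end{lemma}

\begin{proof}
The operator $V\mapsto\min_y\max_{a_i}\E[\lambda\cdot\p_i+\gamma PV]$ is a contraction. Its fixed point $V_\gamma$ is the unnormalised discounted payoff of the stationary profile formed by the minimisers and maximisers. Stopping this profile at the first arrival in $s^\circ$ gives $|V_\gamma(s)-V_\gamma(s^\circ)|\le2\kappa M|\lambda|$. Along a sequence $\gamma\to1$ we have $(1-\gamma)V_\gamma(s^\circ)\to v$ and $V_\gamma-V_\gamma(s^\circ)\to h$, and the limits satisfy \eqref{eq:bellman} with $v$ on the left.

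By telescoping, the minimisers in \eqref{eq:bellman} hold agent $i$ to $v$ in the long run. Likewise, she obtains $\lambda\cdot R_i^T\ge v-2\max|h|/T$ by answering the others' current mixed actions with a maximiser. This answer is stationary if they are, so $v=v_i(\lambda)$. The discounted bound follows from \eqref{eq:returns}.
\end{proof}

We write $x_{-i}^\lambda$ for a stationary profile of minimisers in \eqref{eq:bellman}.

\subsection{Utility Functions}

A function $u$ on a convex domain is quasiconvex if all the sets $\{u\le c\}$ are convex, and quasiconcave if all the sets $\{u>c\}$ are convex. The empty set counts as convex.

\begin{definition}[One-sided utility function]
A function $u$ on a convex domain is one-sided if, for every $c\in\R$, at least one of the sets $\{u\le c\}$ and $\{u>c\}$ is convex.
\end{definition}

The convex side may differ between agents and between levels. Our existence results assume no smoothness or monotonicity. For the converse, we use the following class.

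\begin{definition}[Regular utility function]
A function $u\colon\R^d\to\R$ is regular if it is twice continuously differentiable and its gradient is everywhere non-negative and non-zero.
\end{definition}

\section{Related Work}
\label{sec:related}

The closest earlier results concern one-shot games. Following the counterexample of \citet{radulescu2020}, \citet{ropke2022nash} prove that Nash equilibria exist under SER when all utility functions are continuous and quasiconcave, and that they can fail to exist when all are strictly convex. \citet{ropke2022communication} adapt the cyclic equilibria of \citet{zinkevich2006} to MONFGs under SER. For sequential problems, \citet{gemp2025} prove that stationary equilibria exist in discounted Markov games in which each utility is concave in the agent's own occupancy measure. \citet{crawford1990} obtains existence without quasiconcavity by a different route, namely by weakening the solution concept to an equilibrium in beliefs. We keep the Nash concept and the SER criterion, and enlarge the strategy sets.

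The classical folk theorems \citep{aumann1994,dutta1995} assume expected utility. So do the existence results for repeated games whose payoffs are general functions of the realised play \citep{ashkenazi2022}. In the present terminology these are results about ESR. The weak approachability theorem of \citet{vieille1992} likewise concerns the realised average payoff. None of these results applies to SER, where an agent can gain by randomising between two strategies that are each unprofitable.

Our punishments use the approachability theorem of \citet{blackwell1956}. It was extended to games with a recurrent state by \citet{shimkin1993}, and \citet{collina2026} discuss its half-space condition for several agents without shared randomness. Approachability also serves as the individual rationality condition in repeated games with incomplete information \citep{hart1985}. Our folk theorem adapts these ideas to SER. Two further tools are borrowed: the fixed-point argument for stationary equilibria of average-reward games \citep{sobel1971}, and the use of continuous selections for preferences that are not orderings \citep{gale1975}.

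Under expected utility, the set of outcomes in a folk theorem is non-empty because a stationary equilibrium exists. Under SER this argument is unavailable, and the set can be empty. Deciding when it is empty is the main subject of this article. We are not aware of an earlier answer.

\section{Equilibria in Recurrent MOSGs}
\label{sec:equilibria}

Section~\ref{sec:definitions} introduces the form that individual rationality takes under SER. Section~\ref{sec:theory} states the characterisation and proves the folk theorem and the existence results. Section~\ref{sec:counter} constructs the games that establish the converse. All MOSGs in this section are recurrent.

\subsection{Definitions}
\label{sec:definitions}

\begin{definition}[Threat set]
A non-empty compact convex set $D\subseteq X_i$ is a threat set for agent $i$ if $\max_{z\in D}\lambda\cdot z\ge v_i(\lambda)$ for all $\lambda\in\R^{d_i}$.
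\end{definition}

We will see that the other agents can confine the long-run returns of agent $i$ to any threat set.

\begin{definition}[Stable return]
A vector $z\in X_i$ is $\eps$-stable for agent $i$ if some threat set $D$ contains $z$ and satisfies $u_i\le u_i(z)+\eps$ on $D$. It is stable if it is $0$-stable.
\end{definition}

For a linear utility function $u_i(z)=\lambda\cdot z$, stability is the usual condition $\lambda\cdot z\ge v_i(\lambda)$. In general it is not a lower bound on utility, because the threat set must be convex and contain $z$. We use three elementary facts.
\begin{itemize}
\item[(F1)] If $\beta\ge v_i(\lambda)$, then $\{z\in X_i:\lambda\cdot z\le\beta\}$ is a threat set. Indeed, it contains $\p_i(x_i,x_{-i}^\lambda)$ for all stationary $x_i$, and for every $\mu$ one of these points has $\mu\cdot z\ge v_i(\mu)$.
\item[(F2)] If a non-empty compact convex set $L\subseteq X_i$ is not a threat set, then there is a $\lambda$ with $\lambda\cdot z<v_i(\lambda)$ on $L$. The compact convex set $\{z\in X_i:\lambda\cdot z\ge v_i(\lambda)\}$ is then disjoint from $L$ and meets every threat set.
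\item[(F3)] The threat sets form a compact family in the Hausdorff metric. Hence the set of $\eps$-stable vectors is closed, and a limit of $\eps_k$-stable vectors with $\eps_k\to0$ is stable.
\end{itemize}

\subsection{Theoretical Considerations}
\label{sec:theory}

\begin{theorem}[Characterisation]
\label{th:main}
For regular utility functions $u_1,\dots,u_n$, the following are equivalent.
\begin{enumerate}[(i)]
\item Every recurrent MOSG with these utility functions has a uniform equilibrium under SER.
\item For every MONFG with these utility functions and every $\eps>0$, some finite or discounted repetition has an $\eps$-Nash equilibrium under SER.
\item All the $u_i$ are one-sided, or at most one of them is not quasiconvex.
\end{enumerate}
\end{theorem}

Clearly (i) implies (ii). We show that (iii) implies (i) in Theorem~\ref{th:existence}, and that (ii) implies (iii) in Section~\ref{sec:counter}.

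\subsubsection*{A folk theorem under SER}

We first prove the version of Blackwell's theorem that we need, using the regeneration idea of \citet{shimkin1993}.

\begin{lemma}
\label{lem:blackwell}
Let $D$ be a threat set for agent $i$. The other agents have strategies such that, from every state, for every strategy of agent $i$ and every $T\ge1$,
\[
\E\dist\Big(\sum_{t<T}\p_i(s_t,a_t),\ TD\Big)\le C\sqrt T .
\]
\end{lemma}

\begin{proof}
Let $Y_t=\sum_{k<t}\p_i(s_k,a_k)$, and let $\tau_0<\tau_1<\dots$ be the times at which the state is $s^\circ$. At time $\tau_k$, let $\lambda_k$ be the vector to $Y_{\tau_k}$ from the nearest point of $\tau_kD$. It is determined by the public history. The others play $x_{-i}^{\lambda_k}$ until time $\tau_{k+1}$, and they play arbitrarily before $\tau_0$.

Choose $z_k\in D$ with $\lambda_k\cdot z_k\ge v_i(\lambda_k)$, and put $\xi_k=\sum_{\tau_k\le t<\tau_{k+1}}(\p_i(s_t,a_t)-z_k)$. Since $D$ is convex, $\tau_kD+(\tau_{k+1}-\tau_k)z_k\subseteq\tau_{k+1}D$, so $|\lambda_{k+1}|\le|\lambda_k+\xi_k|$. Condition on the history at time $\tau_k$. Equation~\eqref{eq:bellman} and optional stopping give $\E[\lambda_k\cdot\xi_k]\le h(s^\circ)-h(s^\circ)=0$, and recurrence gives $\E|\xi_k|^2\le C$. Thus $|\lambda_k|^2-Ck$ is a supermartingale, and $\E|\lambda_0|^2\le C$.

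Let $K$ be the first $k$ with $\tau_k\ge T$. Then $K\le T$, so $\E|\lambda_K|^2\le CT$. Finally, $\dist(Y_T,TD)\le|\lambda_K|+2M(\tau_K-T)$ and $\E(\tau_K-T)\le\kappa$.
\end{proof}

\begin{theorem}[Folk theorem]
\label{th:folk}
In a recurrent MOSG with continuous utility functions, the following are equivalent for $\sigma\in\Sigma$.
\begin{enumerate}[(i)]
\item For every agent $i$, the vector $\p_i(\sigma)$ is stable.
\item There is a uniform equilibrium under SER whose expected state--action frequencies converge to $\sigma$.
\item $\sigma$ is a limit of the expected (discounted) frequencies of $\eps_k$-Nash equilibria under SER, with $\eps_k\to0$ and with horizons $T_k\to\infty$ (discount factors $\gamma_k\to1$).
\end{enumerate}
If the utility functions are Lipschitz, the equilibrium in (ii) can be chosen so that no deviation gains more than $C/\sqrt T$ with horizon $T$, or $C\sqrt{1-\gamma}$ with discount factor $\gamma$.
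\end{theorem}

\begin{proof}
That (ii) implies (iii) is immediate. Assume (iii), and let $D^k$ be the closure of the set of returns that agent $i$ can obtain against the $k$-th equilibrium. These sets are convex, and a subsequence converges to a compact convex set $D\ni\p_i(\sigma)$. By Lemma~\ref{lem:minmax}, $D$ is a threat set. By continuity, $u_i\le u_i(\p_i(\sigma))$ on $D$. This proves (i).

Now assume (i), and let $D_i$ be a threat set over which $\p_i(\sigma)$ maximises $u_i$. Let $\sigma(\cdot\mid s)$ be the conditional distributions of $\sigma$, chosen arbitrarily at states of probability zero. For each state $s$, fix a sequence of joint actions in which, for all $m$ and $a$, the number of occurrences of $a$ among the first $m$ terms is within $|\mathcal A|$ of $m\sigma(a\mid s)$. Always choosing the joint action that is furthest behind produces such a sequence. On the $m$-th visit to $s$, the agents play the $m$-th term. If agent $i$ is the first to depart from this schedule, the others switch forever to the strategies of Lemma~\ref{lem:blackwell} for $D_i$.

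Fix any strategy of agent $i$, let $t^*\le\infty$ be the stage of her first departure, and put $t'=\min(t^*,T)$. For a function $f$ on $S\times\mathcal A$, let $g$ solve \eqref{eq:poisson} and put $\phi(s,a)=f(s,a)+Pg(s,a)-g(s)-f(\sigma)$. Since $\sum_a\sigma(a\mid s)\phi(s,a)=0$ for every $s$, the schedule keeps $\sum_{t<t'}\phi(s_t,a_t)$ bounded along every play. Also, $\E\sum_{t<t'}[Pg(s_t,a_t)-g(s_t)]=\E g(s_{t'})-g(s_0)$ is bounded. Hence
\begin{equation}
\E\sum_{t<t'}f(s_t,a_t)=\E[t']\,f(\sigma)+O(1),
\label{eq:path}
\end{equation}
uniformly in $T$ and in her strategy. If nobody departs, this shows that the expected frequencies converge to $\sigma$ and that $R_i^T=\p_i(\sigma)+O(1/T)$.

In general, apply \eqref{eq:path} with $f=\p_i$ to the stages before $t^*$, and Lemma~\ref{lem:blackwell} to the stages after it. As $D_i$ is convex and contains $\p_i(\sigma)$, we obtain $\dist(R_i^T,D_i)\le C/\sqrt T$ for every deviation. By \eqref{eq:returns} and Jensen's inequality, also $\dist(R_i^\gamma,D_i)\le C\sqrt{1-\gamma}$, while without deviation $R_i^\gamma=\p_i(\sigma)+O(1-\gamma)$. Since $u_i\le u_i(\p_i(\sigma))$ on $D_i$, uniform continuity of $u_i$ gives (ii), and the Lipschitz property gives the rates.
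\end{proof}

\subsubsection*{Existence}

It remains to find an outcome that is stable for all agents at once. Kakutani's theorem does not apply directly, since best responses under SER need not form convex sets. Instead, we replace each utility function by a linear one whose weights depend continuously on the outcome. The weights are chosen so that an agent who is content under the linear function has an almost stable return under the original one.

\begin{lemma}
\label{lem:fixed}
For any continuous maps $\lambda_i\colon X_i\to\R^{d_i}$, there is a $\sigma\in\Sigma$ whose returns $z_i=\p_i(\sigma)$ satisfy $\lambda_i(z_i)\cdot z_i\ge v_i(\lambda_i(z_i))$ for all $i$.
\end{lemma}

\begin{proof}
For a stationary profile $x$, let $f_i^x=\lambda_i(\p_i(x))\cdot\p_i$, and let $g_i^x$ solve the Poisson equation of $x$ for $f_i^x$. The quantities
\[
Q_i^x(s,a_i)=\E_{a_{-i}\sim x_{-i}(s)}\big[f_i^x(s,a)+Pg_i^x(s,a)\big]
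\]
are continuous in $x$. Map $x$ to the set of stationary profiles in which every agent $i$ uses only maximisers of $Q_i^x(s,\cdot)$, in every state $s$. By Kakutani's theorem this correspondence has a fixed point $x$. With $z_i=\p_i(x)$, the Poisson equation then reads $\lambda_i(z_i)\cdot z_i+g_i^x(s)=\max_{a_i}Q_i^x(s,a_i)$. So $x_i$ maximises $\lambda_i(z_i)\cdot\p_i(\cdot,x_{-i})$, and this maximum is at least $v_i(\lambda_i(z_i))$.
\end{proof}

\begin{lemma}
\label{lem:weights}
Let $u_i$ be continuous and one-sided on $X_i$, and let $\eps>0$. There is a continuous map $\lambda\colon X_i\to\R^{d_i}$ such that every $z$ with $\lambda(z)\cdot z\ge v_i(\lambda(z))$ is $\eps$-stable.
\end{lemma}

\begin{proof}
We drop the index $i$ and take all level sets within $X$. Write $L_c=\{u\le c\}$. Let $B$ be the set of vectors that are not $\eps$-stable. It is open in $X$ by (F3), and it does not contain the maximisers of $u$.

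\emph{Step 1: a lower region.} We find a level $b$ and a compact convex set $L$, possibly empty, which is not a threat set and has the following properties:
\begin{enumerate}[(a)]
\item $\{u<b\}\subseteq L\subseteq L_b$, and either $L=L_b$ or $X\setminus L$ is convex;
\item $\{u>u(z)\}$ is convex for every $z\in B\setminus L$.
\end{enumerate}
Let $I$ be the set of levels $c$ for which $L_c$ is convex and is not a threat set. It contains every $c<\min u$ and no $c\ge\max u$. Put $c^*=\sup I$. Suppose that $z\in B$ and $u(z)\notin I$. Then $L_{u(z)}$ is not convex, for otherwise it would be a threat set showing that $z$ is stable. By one-sidedness, $\{u>u(z)\}$ is convex. So (b) holds whenever $u(z)\notin I$ for all $z\in B\setminus L$.

If $c^*\in I$, take $b=c^*$ and $L=L_b$. Otherwise, $\{u<c^*\}$ is an increasing union of convex sets, and is convex. We choose a compact convex set $H$ with $\{u<c^*\}\subseteq H\subseteq L_{c^*}$ as follows. If $L_{c^*}$ is convex, let $H=L_{c^*}$; this is a threat set because $c^*\notin I$. If not, $\{u<c^*\}$ and $\{u>c^*\}$ are disjoint convex sets that are open in $X$. We then let $H$ be the intersection of $X$ with a closed half-space that contains the first and misses the second, or $H=\emptyset$ if the first is empty. There are now two cases.
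\begin{itemize}
\item If $H$ is a threat set, every $z$ with $c^*-\eps<u(z)<c^*$ is $\eps$-stable. Take $b\in I\cap(c^*-\eps,c^*)$ and $L=L_b$.
\item If $H$ is not a threat set, its complement in $X$ is convex. Take $b=c^*$ and $L=H$.
\end{itemize}
In both cases $u\ge c^*$ on $B\setminus L$, which gives (b).

\emph{Step 2: target sets.} If $L\neq\emptyset$, use (F2) to obtain a compact convex set $W\subseteq X\setminus L$ that meets every threat set. Let $F$ be the closure of $B\setminus L$. For $z\in B$, define
\[
K(z)=\begin{cases}
W&\text{if }z\in L\setminus F,\\
\{u\ge u(z)+\eps\}&\text{if }z\notin L,\\
W\cup\{u\ge u(z)+\eps\}&\text{if }z\in L\cap F.
\end{cases}
\]
The graph of $K$ is closed in $B\times X$. Since $z$ is not $\eps$-stable, $K(z)$ meets every threat set that contains $z$.

We claim that $z\notin\conv K(z)$. In the first case this is clear, and in the second it follows from (b). In the third case, $u(z)=b$ by (a), so $K(z)\subseteq X\setminus L$, and it suffices to show that $X\setminus L$ is convex. By (a) we may assume that $L=L_b$. Take $z_k\in B\setminus L$ with $z_k\to z$. Then $X\setminus L$ is the union of the nested convex sets $\{u>u(z_k)\}$, which proves the claim.

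\emph{Step 3: selecting weights.} For $z\in B$, let $\Lambda(z)$ be the set of $\lambda$ with $\lambda\cdot z<\lambda\cdot z'$ for all $z'\in K(z)$. This set is a convex cone, and it is non-empty by Step 2. Every $\lambda\in\Lambda(z)$ satisfies $\lambda\cdot z<v(\lambda)$. Otherwise, by (F1), $\{z'\in X:\lambda\cdot z'\le\lambda\cdot z\}$ would be a threat set that contains $z$ and misses $K(z)$.

Because the graph of $K$ is closed and $X$ is compact, the set $\{z\in B:\lambda\in\Lambda(z)\}$ is open for each $\lambda$. A partition of unity subordinate to these sets gives a continuous map $\tilde\lambda$ on $B$ with $\tilde\lambda(z)\in\Lambda(z)$. Put $\lambda(z)=\dist(z,X\setminus B)\,\tilde\lambda(z)/(1+|\tilde\lambda(z)|)$ on $B$, and $\lambda(z)=0$ elsewhere. This map is continuous, and $\lambda(z)\cdot z<v(\lambda(z))$ on $B$.
\end{proof}

\begin{theorem}[Existence]
\label{th:existence}
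A recurrent MOSG with continuous utility functions has a uniform equilibrium under SER in each of the following cases:
\begin{enumerate}[(i)]
\item every $u_i$ is one-sided on $X_i$;
\item $u_i$ is quasiconvex on $X_i$ for all agents but one.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{th:folk}, (F3) and the compactness of $\Sigma$, it suffices to find, for each $\eps>0$, a $\sigma\in\Sigma$ whose returns are all $2\eps$-stable. In case (i), apply Lemma~\ref{lem:fixed} to the maps given by Lemma~\ref{lem:weights}.

In case (ii), let $u_j$ be quasiconvex for $j\ge2$. Let $c_j$ be the infimum of the levels $c$ for which $\{u_j\le c\}$ is a threat set. Every $z$ with $u_j(z)>c_j-\eps$ is $2\eps$-stable, as the threat set $\{u_j\le\max(u_j(z),c_j+\eps)\}$ shows. By (F2), there is a $\lambda_j$ with $\lambda_j\cdot z<v_j(\lambda_j)$ on $\{u_j\le c_j-\eps\}$; if this set is empty, take $\lambda_j=0$. Thus the returns of the agents $j\ge2$ are $2\eps$-stable throughout the polytope
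\[
\Sigma'=\{\sigma\in\Sigma:\ \lambda_j\cdot\p_j(\sigma)\ge v_j(\lambda_j)\text{ for all }j\ge2\}.
\]
For any $\lambda$, Lemma~\ref{lem:fixed} with the constant maps $\lambda,\lambda_2,\dots,\lambda_n$ gives a $\sigma\in\Sigma'$ with $\lambda\cdot\p_1(\sigma)\ge v_1(\lambda)$. So $\p_1(\Sigma')$ is itself a threat set for agent 1. Any $\sigma$ that maximises $u_1(\p_1(\sigma))$ over $\Sigma'$ therefore gives her a stable return.
\end{proof}

\subsection{A Game That Repetition Does Not Repair}
\label{sec:counter}

For the converse, we first extract a small geometric configuration from each utility function. For a regular $u$, we call $(m,e)$ a \emph{cap} if $\nabla u(m)\cdot e=0$ and $e^\top\nabla^2u(m)e<0$. In that case, $m$ is a strict local maximiser of $u$ on the line through $m$ in direction $e$. We write $\one$ for the all-ones vector.

\begin{lemma}
\label{lem:geometry}
Let $u$ be regular. If $u$ is not quasiconvex, it has a cap. If $u$ is not one-sided, it has a cap $(m,e)$ and a point $q$ such that:
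\begin{enumerate}[(a)]
\item $\nabla u(m)\cdot(q-m)<0$, and $u<u(m)$ on the half-open segment $(m,q]$;
\item $u(z)>u(m)$ for some $z\in\conv\{m-e,\,m+e,\,q\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a value $c$ of $u$. By monotonicity and $\nabla u\cdot\one>0$, for each $y\in\one^\perp$ there is a unique $\psi(y)$ with $u(y+\psi(y)\one)=c$, and $\psi$ is $C^2$ by the implicit function theorem. The set $\{u\le c\}$ is convex exactly when $\psi$ is concave, and $\{u>c\}$ is convex exactly when $\psi$ is convex. At $m=y+\psi(y)\one$, the vectors orthogonal to $\nabla u(m)$ are those of the form $e=\eta+(\nabla\psi(y)\cdot\eta)\one$ with $\eta\in\one^\perp$. Differentiating twice gives
\[
e^\top\nabla^2u(m)\,e=-(\nabla u(m)\cdot\one)\;\eta^\top\nabla^2\psi(y)\,\eta .
\]
If $u$ is not quasiconvex, some $\psi$ is not concave, and this formula yields a cap. If $u$ is not one-sided, we choose $c$ so that $\psi$ is neither convex nor concave, and distinguish two cases.

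\emph{Case 1: $\nabla^2\psi(y)$ is indefinite for some $y$.} At the corresponding point $m$, with $H=\nabla^2u(m)$, there are $e_1,e_2\perp\nabla u(m)$ with $e_1^\top He_1=-2$, $e_2^\top He_2=2$ and $e_1^\top He_2=0$. Let $\nu=\one/(\nabla u(m)\cdot\one)$, and for a small $\delta>0$ put
\[
e=\delta e_1,\qquad q=m+\delta(e_1+e_2)-\tfrac14\delta^2\nu .
\]
Then $\nabla u(m)\cdot(q-m)=-\delta^2/4$. By Taylor's theorem, $u(m+\rho(q-m))-u(m)=-\rho\delta^2/4+\rho^2o(\delta^2)$ uniformly for $\rho\in(0,1]$, which gives (a). The midpoint of $m-e$ and $q$ is $m+\frac12\delta e_2-\frac18\delta^2\nu$. Its utility is $u(m)+\delta^2/8+o(\delta^2)$, which gives (b).

\emph{Case 2: $\nabla^2\psi$ is nowhere indefinite.} Let $Z$ be the closed set of points $y$ at which the affine tangent function of $\psi$ is a global lower bound for $\psi$. We claim that $\nabla^2\psi(y)$ has a positive eigenvalue for some $y\notin Z$.

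Suppose not. Since $\psi$ is not concave, $Z$ is non-empty. Since $\psi$ is not convex, there is a $y\notin Z$. Move from $y$ along a segment towards a point of $Z$, and let $y'$ be the first point of $Z$ that is met. Then $\psi$ is concave on $[y,y']$, so the tangent function $\ell$ at $y'$ satisfies $\ell(y)\ge\psi(y)$. But $\ell\le\psi$ everywhere. Hence $\ell$ is also the tangent function at $y$, and $y\in Z$, a contradiction.

At a point $y$ given by the claim, $\nabla^2\psi(y)$ is positive semidefinite and non-zero, and $\psi(y+\eta)<\psi(y)+\nabla\psi(y)\cdot\eta$ for some $\eta$. This inequality survives small changes of $\eta$, so we may assume that $\eta^\top\nabla^2\psi(y)\eta>0$. The corresponding pair $(m,e)$ is a cap with $u(m+e)>u(m)$. Take $q=m-\one$.
\end{proof}

\begin{theorem}[Non-existence]
\label{th:nonexistence}
Let $u_1$ and $u_2$ be regular, with $u_1$ not one-sided and $u_2$ not quasiconvex. There are a $3\times2$ MONFG and an $\eps_0>0$ such that no finite or discounted repetition of the game has an $\eps_0$-Nash equilibrium under SER. This remains true when the agents are restricted to cyclic policies of a given period. It also remains true when they receive signals from any correlation device, with returns averaged over the signals and with randomised deviations allowed.
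\end{theorem}

\begin{proof}
Take $m,e,q$ for $u_1$ and a cap $(m',e')$ for $u_2$ from Lemma~\ref{lem:geometry}. Let $\nu$ and $\nu'$ be the positive multiples of $\one$ with $\nabla u_1(m)\cdot\nu=\nabla u_2(m')\cdot\nu'=1$. Let $K>0$ be a Lipschitz constant for $\nabla u_2$ on the unit ball around $m'$. After shortening $e'$, we may assume that $8K|e'||\nu'|\le1$, and that for some $c'>0$,
\begin{equation}
u_2(m'+\theta e')\le u_2(m')-c'\theta^2\qquad(|\theta|\le1).
\label{eq:cap2}
\end{equation}
The game is given in Table~\ref{table:delegation}. Its parameters satisfy $0<\alpha\le\beta$ and are chosen below. No constant in the proof depends on them.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|}
\multicolumn{1}{c}{}&\multicolumn{1}{c}{In}&\multicolumn{1}{c}{Out}\\\cline{2-3}
$L$&$m-e\ ;\ m'-e'$&$m+\alpha\nu\ ;\ m'-\beta\nu'$\\\cline{2-3}
$R$&$m+e\ ;\ m'+e'$&$m+\alpha\nu\ ;\ m'-\beta\nu'$\\\cline{2-3}
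$Q$&$q\ ;\ m'$&$q\ ;\ m'-\beta\nu'$\\\cline{2-3}
\end{tabular}
\caption{The delegation game. Each cell shows the payoff vector of agent 1 (rows), followed by that of agent 2 (columns).}
\label{table:delegation}
\end{table}

The idea is as follows. Agent 2 can opt out, or let agent 1 choose between $L$ and $R$, and she wants these two actions to be balanced. She opts out only if they are noticeably unbalanced, whereas agent 1 accepts only a much smaller imbalance. Together these requirements force the return $m$, from which agent 1 can escape.

\emph{Reduction to convex sets.} In each setting of the theorem, let $\sigma$ be the expected (discounted) frequency of joint actions under a given profile, and let $D_i\subseteq X_i$ be the closure of the set of returns that agent $i$ can obtain unilaterally. This set is convex and contains $z_i=\p_i(\sigma)$. She can always play a fixed action $a_i$, so $D_i$ also meets $\conv\{\p_i(a_i,a_{-i}):a_{-i}\in A_{-i}\}$ for every $a_i$.

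If $\eps$-equilibria existed for arbitrarily small $\eps$, compactness would give a $\sigma$ and compact convex sets $D_1,D_2$ with these properties, such that $z_i$ maximises $u_i$ over $D_i$. In particular,
\begin{equation}
\nabla u_i(z_i)\cdot(y-z_i)\le0\qquad\text{for all }y\in D_i .
\label{eq:foc}
\end{equation}
We show that this is impossible. Define
\[
\theta=\sigma(R,\mathrm{In})-\sigma(L,\mathrm{In}),\qquad w=\sigma(L,\mathrm{Out})+\sigma(R,\mathrm{Out}).
\]
Let $\rho$ be the probability of $Q$, and let $r\ge w$ be the probability of Out. Then
\[
z_1=m+\theta e+\alpha w\nu+\rho(q-m),\qquad z_2=m'+\theta e'-\beta r\nu' .
\]

\emph{Step 1: the constraints of agent 2.} The set $D_2$ contains $m'-\beta\nu'$. By monotonicity and \eqref{eq:cap2}, for small $\beta$,
\[
u_2(m')-2\beta\le u_2(m'-\beta\nu')\le u_2(z_2)\le u_2(m')-c'\theta^2 .
\]
Hence $\theta^2\le2\beta/c'$. For small $\beta$, the point $z_2$ is therefore close to $m'$, and $\nabla u_2(z_2)\cdot\nu'\ge\frac12$. The set $D_2$ also contains a point $m'+\ell e'$ with $|\ell|\le1$. Applying \eqref{eq:foc} to this point, and using $\nabla u_2(m')\cdot e'=0$, we get
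\[
\tfrac12\beta r\le2\,|\nabla u_2(z_2)\cdot e'|\le2K|e'|\big(|\theta||e'|+\beta r|\nu'|\big)\le2K|e'|^2|\theta|+\tfrac14\beta r .
\]
With $C_2=8K|e'|^2$, it follows that
\begin{equation}
\beta w\le C_2|\theta| .
\label{eq:agent2}
\end{equation}

\emph{Step 2: agent 1 rarely plays $Q$.} The set $D_1$ contains $q$ and two points
\[
y_\pm=m\pm\ell_\pm e+(1-\ell_\pm)\alpha\nu,\qquad \ell_\pm\in[0,1].
\]
The segment $[y_-,y_+]$ meets $[m,m+\alpha\nu]$, so $u_1(z_1)\ge u_1(m)$. By Step 1, $z_1$ is within $O(\sqrt\beta)$ of $m+\rho(q-m)$. Property (a) of Lemma~\ref{lem:geometry} then forces $\rho\to0$ as $\beta\to0$, uniformly in $\alpha$ and $\sigma$.

Choose a ball around $m$ and constants $c,g>0$ such that, in this ball, $\frac12\le\nabla u_1\cdot\nu\le2$ and $\nabla u_1\cdot(q-m)\le-g$, and such that
\begin{equation}
\theta'\,\nabla u_1(m+\theta'e)\cdot e\le-c\,\theta'^2
\label{eq:cap1}
\end{equation}
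whenever $m+\theta'e$ lies in the ball. This is possible because $(m,e)$ is a cap. Now fix $\beta$ so small that Step 1 applies and that both $z_1$ and $m+\theta e$ must lie in the ball. Then $u_1(m+\theta e)\le u_1(m)\le u_1(z_1)$, and so
\[
0\le u_1(z_1)-u_1(m+\theta e)\le2\alpha w-g\rho .
\]
Consequently,
\begin{equation}
\rho\le2\alpha w/g\qquad\text{and}\qquad|z_1-(m+\theta e)|\le C\alpha w .
\label{eq:rho}
\end{equation}

\emph{Step 3: agent 1 accepts only a small imbalance.} Suppose that $\theta>0$, and write $k=-\nabla u_1(z_1)\cdot e$. We have
\[
y_--z_1=-(\ell_-+\theta)e+(1-\ell_--w)\alpha\nu-\rho(q-m).
\]
The last term has a non-negative inner product with $\nabla u_1(z_1)$, and $\ell_-+w-1\le\ell_-w$. So \eqref{eq:foc} gives
\[
k(\ell_-+\theta)\le\alpha(\ell_-+w-1)\,\nabla u_1(z_1)\cdot\nu\le2\alpha w\,\ell_- ,
\]
and hence $k\le2\alpha w$. On the other hand, \eqref{eq:cap1} and \eqref{eq:rho} give $k\ge c\theta-C\alpha w$. The case $\theta<0$ is symmetric, with $y_+$ in place of $y_-$. Thus there is a constant $C_1$ with
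\begin{equation}
|\theta|\le C_1\alpha w .
\label{eq:agent1}
\end{equation}

\emph{Step 4: the contradiction.} Fix $\alpha\in(0,\beta]$ with $C_1C_2\alpha<\beta$. Then \eqref{eq:agent2} and \eqref{eq:agent1} imply $w=0$ and $\theta=0$, and \eqref{eq:rho} implies $\rho=0$. So $z_1=m$. Applying \eqref{eq:foc} to $y_\pm$ gives $(1-\ell_\pm)\alpha\le0$, that is, $y_\pm=m\pm e$. Therefore $D_1$ contains $\conv\{m-e,m+e,q\}$. By property (b) of Lemma~\ref{lem:geometry}, $m$ does not maximise $u_1$ over $D_1$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Theorem~\ref{th:existence} shows that (iii) implies (i), and (i) implies (ii). Suppose that (iii) fails. Then some $u_i$ is not one-sided. At least two utility functions are not quasiconvex, so some $u_j$ with $j\ne i$ is not quasiconvex. Let agents $i$ and $j$ play the game of Theorem~\ref{th:nonexistence}, and give every other agent a single action. This game violates (ii).
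\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{The (Im)balancing Act Game}

In the game of \citet{radulescu2020}, the actions left, middle and right can be encoded as $1$, $0$ and $-1$. Under the joint action $(a,b)$, both agents receive $(2+a+b,\ 2-a-b)$. Their utility functions are $(p^1)^2+(p^2)^2$ and $p^1p^2$, so an expected average imbalance $\theta$ gives them the utilities $8+2\theta^2$ and $4-\theta^2$. The first is convex and the second is concave, and Theorem~\ref{th:existence} applies.

Here a uniform equilibrium can be written down directly. Agent 1 always plays $0$. Agent 2 starts with $0$, and afterwards plays the negative of agent 1's previous action. Agent 2 obtains her maximal utility. Whatever agent 1 does, the imbalances telescope and $|\theta|\le1/T$, so she gains at most $2/T^2$. One stage of memory thus removes almost all of the instability of the one-shot game.

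\subsection{S-Shaped Utility Functions}

S-shaped terms are smooth versions of threshold objectives, and they fall on both sides of the boundary. Consider the regular functions
\[
u(p)=\tanh p^1+\tanh p^2,\qquad u'(p)=p^1+\tanh p^2 .
\]
For $0<c<2$, the inequality $u(p)>c$ can be rewritten as
\[
p^1+p^2>b_c+\operatorname{arsinh}\big(\cosh(p^1-p^2)/k_c\big),\qquad k_c=\sqrt{4/c^2-1},\quad b_c=\operatorname{arsinh}(1/k_c).
\]
The right-hand side is strictly convex in $p^1-p^2$, so $\{u>c\}$ is convex. For $c\le0$, the set $\{u\le c\}$ is convex by symmetry. Hence $u$ is one-sided, although it is neither quasiconvex nor quasiconcave. In contrast, every indifference curve of $u'$ has an inflection point, so $u'$ is not one-sided.

By Theorem~\ref{th:main}, any number of agents with utility function $u$ have a uniform equilibrium in every recurrent MOSG. So does one agent with $u'$ among linear agents. However, one agent with $u'$ and another with either $u$ or $u'$ can fail to have even an approximate equilibrium.

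\subsection{The Rate of Convergence}

The rate in Theorem~\ref{th:folk} is optimal, and exact equilibria cannot be required at any finite horizon. The proof uses the standard two-point argument for regret lower bounds \citep[see][]{cesabianchi2006}.

\begin{proposition}
There is a $2\times2$ MONFG with $u_1=\max(p^1,p^2)$ and $u_2=\min(p^1,p^2)$ in which every $\eps$-Nash equilibrium under SER with horizon $T$ has $\eps\ge1/(8\sqrt T)$.
\end{proposition}

\begin{proof}
The agents choose $a,b\in\{-1,1\}$, and receive $\p_1=(a-ab,\,-a-ab)$ and $\p_2=-\p_1$. Writing bars for time averages, the utility of agent 1 is $U=|\E\bar a|-\E\overline{ab}$, and that of agent 2 is $-U$. Against any $\pi_1$, agent 2 can let $b_t$ be the sign of the conditional mean of $a_t$. Then $\E a_tb_t\ge|\E a_t|$, so $U\le0$.

Against any $\pi_2$, agent 1 can play independent signs with mean $\delta=1/(2\sqrt T)$, or with mean $-\delta$. The two distributions of play are at total variation distance at most $\sqrt{1-(1-\delta^2)^T}\le\frac12$. The average of the two values of $U$ is $\delta\big(1-\frac12(\E_+\bar b-\E_-\bar b)\big)\ge\delta/2$. The two agents' best deviation gains therefore sum to at least $\delta/2$.
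\end{proof}

\subsection{The Role of Recurrence}

Recurrence cannot simply be dropped from Theorem~\ref{th:existence}. Consider the MOSG in which the agents play the (Im)balancing act game once, and then enter an absorbing state that repeats the resulting payoff forever. Its returns are those of the one-shot game for every horizon and discount factor. That game has no Nash equilibrium under SER \citep{radulescu2020}, so by compactness it has no $\eps$-Nash equilibrium for small $\eps$.

\section{Conclusion and Future Work}
\label{sec:conclusion}

We have shown that non-existence of equilibria under SER has two different sources. Convex preferences, alone or together with concave ones, cause an instability that disappears in recurrent games once patient agents can react to one another. An indifference surface that bends both ways causes an instability that survives repetition, cyclic play and correlation, as soon as a second agent is not quasiconvex. For regular utility functions, Theorem~\ref{th:main} shows that this is the only obstruction.

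Our analysis has several limitations. The equilibria are approximate at finite horizons, they rely on observable actions, and we do not require punishments to be optimal for the punishers after a deviation. Since SER evaluates a strategy from the start of play, it is not obvious how such a requirement should be formulated.

The converse uses smoothness and agent-specific payoffs. For utility functions with kinks, or for games in which all agents share one payoff vector, existence may hold more widely. It would also be useful to know which non-recurrent MOSGs retain equilibria, and whether agents who do not know each other's utility functions can learn the equilibria constructed here.

\end{document}
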